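# Finite sample asymmetry of least squares in first order autoregressive processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the two tails of the least squares error in a Gaussian first order autoregressive process are ordered for finite samples, and prove that they are. With a positive coefficient and at least three samples, underestimating by more than $\varepsilon$ is strictly more likely than overestimating by more than $\varepsilon$, for every $\varepsilon\ge0$. This holds for stable, unit root and unstable processes with any zero-mean Gaussian initial state. The proof rotates the pole in the complex plane and shows that a steepest descent path turns monotonically. The same argument halves the optimal Chernoff bound on the upper tail. The square root in a decoupling bound of González and Rojas can be removed for that tail, but is optimal for the other. Finally, for a process started at rest, two coefficients a fixed distance apart become strictly easier to distinguish as their midpoint moves away from zero.

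## 1. Introduction

The first order autoregressive (AR(1)) process is the simplest model in which the regressors depend on past noise. It has been known since Hurwicz [2] that this dependence biases the least squares estimate. Finite-sample bounds, however, usually treat errors of both signs alike.

González and Rojas [1] used decoupling theory [3] to bound the deviation probability of this estimate. They consider only the upper tail, appealing to symmetry of the error distribution. The two tails are also equated in [4, Eq. (D.2)]. The bounds in both papers are unaffected, since their proofs apply to either tail, but the error is not symmetric. This raises the question of what holds instead: *is one tail heavier than the other at every sample size and every threshold?*

Our contributions are the following.

- We prove that an error in the direction of zero is always strictly more likely than the opposite error. The result extends to pooled trajectories and to predictive regressions.
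- For a positive coefficient, we show that the upper tail is below one half of its optimal Chernoff bound, and hence below one half of the *square* of the bound in [1]. For the lower tail, no power larger than one of that bound is valid in general.
- For a process started at rest, we prove an exact form of the principle that less stable systems are easier to learn. It holds for every $N\ge3$ and concerns the best possible test.

Section 2 reviews earlier work, Section 3 states the problem, and Section 4 develops the tools. The three results are proved in Sections 5–7. Sections 8 and 9 contain examples and conclusions, and Section 10 supplies the remaining proofs.

## 2. Relation to prior work

The closest work is that of Tian and Kostina [5], who compute the Chernoff bound of each tail for an unstable process started at rest. Their lower bounds on the two error exponents differ, and they remark that this suggests underestimation is the more likely error [5, Remark 2]. Large deviation rates were obtained in [6, 7]. Upper bounds and exponential rates do not order the probabilities at a given sample size, and they say nothing at $\varepsilon=0$.

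In the time series literature there are an exact formula for the mean bias [9], Edgeworth expansions [10], and numerically computed quantiles [11]. The analogous bias in predictive regressions was studied in [12]. We know of no earlier proof that the tails are ordered for all sample sizes, even in the case $\varepsilon=0$, which determines the sign of the median bias. That less stable systems are easier to learn is supported in [1, 5, 13] by bounds, rather than by a comparison of exact error probabilities.

Several of our tools are classical. The tridiagonal determinant for the moment generating function goes back to White [8], and inversion along a steepest descent path to Daniels [14]. The geometry of $\log p$ for real-rooted $p$ is described in [15]. Step 2 of Proposition 2 is a variant of V. A. Markov's theorem that differentiation preserves interlacing. The new ingredient is the monotone motion of the path as the pole rotates.

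## 3. Problem formulation

Let
$$y_t=a_0y_{t-1}+e_t,\qquad t=2,\dots,N,$$
where $\{e_t\}$ is Gaussian white noise of variance $\sigma^2$, independent of $y_1\sim\mathcal N(0,\rho\sigma^2)$, and $\rho>0$. The two settings of [1] are $\rho=1/(1-a_0^2)$, which gives stationary data, and $\rho=1$, which corresponds to $y_0=0$. By scale invariance we take $\sigma=1$. With $n=N-1$, the least squares estimate $\hat a_N$ satisfies
$$\hat a_N-a_0=\frac MV,\qquad M=\sum_{t=2}^Ne_ty_{t-1},\qquad V=\sum_{t=1}^{n}y_t^2 .$$

We wish to compare $\mathbb P(\hat a_N-a_0>\varepsilon)$ with $\mathbb P(\hat a_N-a_0<-\varepsilon)$. Replacing $y_t$ by $(-1)^ty_t$ changes the signs of $a_0$ and $\hat a_N$. Thus the error is symmetric when $a_0=0$, and it suffices to treat $a_0>0$. For $N=2$ the error $e_2/y_1$ is also symmetric, so we assume $N\ge3$ throughout.

We also consider
$$M_\theta=\sum_{t=2}^N\Big(\theta e_t+\sqrt{1-\theta^2}\,\tilde e_t\Big)y_{t-1},\qquad 0\le\theta\le1,$$
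where $\{\tilde e_t\}$ is an independent copy of the noise. Then $M_1=M$, and $M_0$ is the decoupled sum of [1]. In general, $M_\theta/V$ is the slope error in a predictive regression on $y_{t-1}$, without intercept, whose noise has correlation $\theta$ with $e_t$.

We write $\mathbb P_c$ and $\mathbb E_c$ when the coefficient is $c$ and $\rho$ is unchanged. Under $\mathbb P_c$, the sum $M$ is formed with $e_t=y_t-cy_{t-1}$, so that
$$\frac{\mathrm d\mathbb P_{c+h}}{\mathrm d\mathbb P_c}=\exp\{hM-h^2V/2\}.\tag{1}$$

## 4. Preliminaries: steepest descent paths

Put $\eta=1-1/\rho$, and define polynomials $U_k(d,q)$ by
$$U_0=1,\qquad U_1=d-\eta,\qquad U_k=dU_{k-1}-qU_{k-2}.\tag{2}$$
Write $\dot U_k=\partial U_k/\partial d$, and set
$$D(q,\lambda)=\rho\,(U_n-qU_{n-1}),\qquad\text{evaluated at } d=1+q+\lambda .$$
Fact 1 in Section 10 shows that $\mathbb E_c[e^{-\lambda V/2}]=D(c^2,\lambda)^{-1/2}$ whenever the expectation is finite. It also shows that
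$$D(q,0)=1,\qquad \partial_qD=\rho\lambda\dot U_{n-1},\qquad \partial_\lambda D=\rho(\dot U_n-q\dot U_{n-1}),\tag{3}$$
$$D\ge1,\qquad \partial_\lambda D>0,\qquad \dot U_{n-1}>0\qquad\text{for } q,\lambda\ge0.\tag{4}$$
In particular, $D$ is nondecreasing in $q$ for $q,\lambda\ge0$. Integrating out $\{\tilde e_t\}$ and applying (1) with $h=\theta s$ gives
$$\mathbb E_c\big[e^{sM_\theta-\mu V/2}\big]=D\big((c+\theta s)^2,\ \mu-s^2\big)^{-1/2}\tag{5}$$
for real $(s,\mu)$ in a neighborhood of $\{0\}\times[0,\infty)$.

We need two definitions. Let $\mathbb H$ be the open upper half-plane.

**Definition 1 (Pick function).** A real rational function is a *Pick function* if it maps $\mathbb H$ into $\mathbb H$.

It is classical [16] that a real rational function is Pick if and only if it is nonconstant and has the form
$$\beta_0+\beta_1s-\sum_k\frac{r_k}{s-s_k},\qquad \beta_0,s_k\in\mathbb R,\quad\beta_1\ge0,\quad r_k>0.\tag{6}$$

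**Definition 2 (Admissible polynomial).** A real polynomial $p$ is *admissible* if $p(0)>0$, all its zeros are real, and it has zeros of both signs.

For such $p$, let $I$ be the largest interval around $0$ on which $p>0$. Let $\log p$ be the branch on $\mathbb H\cup I$ that is real on $I$. It is strictly concave on $I$. We call its maximizer $s_*$ the *peak* of $p$, and $x_*=\log p(s_*)$ the *height*.

The next result, proved in Section 10, expresses a probability as an average angle.

**Proposition 1.** *Let $p$ be admissible. For each $x>x_*$ there is a unique $s(x)\in\mathbb H$ with $\log p(s(x))=x$. If $s_*\ge0$, $\kappa>0$, and a random variable $Q$ satisfies $\mathbb E[e^{sQ}]=p(s)^{-\kappa}$ near $s=0$, then*
$$\mathbb P(Q>0)=\frac\kappa\pi\int_{x_*}^\infty \arg s(x)\,e^{-\kappa x}\,\mathrm dx,\qquad \arg s(x)\in(0,\pi).\tag{7}$$

By (5), exchanging the two tails amounts to replacing $(a_0+\theta s)^2$ by $(a_0-\theta s)^2$. We connect these by moving the pole along a half circle in the complex plane. The key result is that the angle in (7) then changes monotonically.

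**Proposition 2.** *Let $a>0$, $0<\theta\le1$ and $s_-\le0\le s_+$. For $\xi\in[-1,1]$, define*
$$p_\xi(s)=D\big(q(s),\lambda(s)\big),\qquad q(s)=a^2+2a\theta\xi s+\theta^2s^2,\qquad \lambda(s)=(s-s_-)(s_+-s).$$
*Then $p_\xi$ is admissible, and its peak lies in $[s_-,s_+]$. Denote its height by $x_*(\xi)$ and its path by $s_\xi(x)$. For fixed $x$, the angle $\arg s_\xi(x)$ is strictly decreasing in $\xi$ on any interval on which $x_*(\xi)<x$.*

*Proof.* Fix $\xi$, write $p=p_\xi$, and evaluate each $U_k$ at $q=q(s)$ and $d=1+q(s)+\lambda(s)$. Primes denote derivatives in $s$.

*Step 1: all zeros of $p$ are real.* Let $\zeta=a(\xi+i\sqrt{1-\xi^2})$, so that $q(s)=(\zeta+\theta s)(\bar\zeta+\theta s)$. In particular, $q\ge0$ on $\mathbb R$. Let $\mathbf J(s)$ be the $N\times N$ tridiagonal matrix with diagonal $(d-\eta,d,\dots,d,1)$, subdiagonal $-(\zeta+\theta s)$ and superdiagonal $-(\bar\zeta+\theta s)$. Its leading principal minors are $U_1,\dots,U_n$ and $\det\mathbf J=p/\rho$.

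The coefficient of $s^2$ in $d$ is $-(1-\theta^2)$. Hence $\mathbf J(s)=\mathbf J_0+s\mathbf J_1-s^2\mathbf J_2$, with all three matrices Hermitian and $\mathbf J_2\succeq0$. Moreover, $\mathbf J_0\succ0$, because $\lambda(0)\ge0$ and
$$\mathbf x^*\mathbf J_0\mathbf x=\frac{|x_1|^2}{\rho}+\sum_{t=2}^N|x_t-\zeta x_{t-1}|^2+\lambda(0)\sum_{t=1}^n|x_t|^2 .$$
For $s\in\mathbb H$ and $\mathbf x\ne0$, it follows that
$$\operatorname{Im}\frac{\mathbf x^*\mathbf J(s)\mathbf x}{s}=\operatorname{Im}(1/s)\,\mathbf x^*\mathbf J_0\mathbf x-\operatorname{Im}(s)\,\mathbf x^*\mathbf J_2\mathbf x<0.\tag{8}$$
Thus $\mathbf J(s)$ is nonsingular in $\mathbb H$, and the real polynomial $p$ has only real zeros.

*Step 2: with $f=\dot U_n/(s\dot U_{n-1})$, the function $-f$ is Pick.* Fix $s\in\mathbb H$ and $z$ with $\operatorname{Im}z\ge0$. Take the leading $n\times n$ block of $\mathbf J(s)/s$, subtract $z$ from its last diagonal entry, and call the result $\mathbf X$. By (8), every eigenvalue of $\mathbf X$ has negative imaginary part. Therefore $\det\mathbf X\cdot\operatorname{tr}\mathbf X^{-1}\ne0$. This number is the derivative at $h=0$ of
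$$\det(\mathbf X+h\mathbf I)=s^{-n}\big[U_n(d+sh,q)-sz\,U_{n-1}(d+sh,q)\big],$$
so $\dot U_n\ne sz\dot U_{n-1}$. The same argument for the block of size $n-1\ge1$, with $z=0$, gives $\dot U_{n-1}\ne0$. Hence $f(s)$ is finite and differs from every $z$ with $\operatorname{Im}z\ge0$, as claimed. By (6),
$$f(s)=-\beta_0-\beta_1s+\sum_k\frac{r_k}{s-s_k},\qquad s_k\in\mathbb R,\quad\beta_1\ge0,\quad r_k>0 .$$

*Step 3: with $w=\rho\lambda\dot U_{n-1}$, the function $w/p'$ is Pick.* The chain rule and (3) give
$$\frac{p'}{w}=q'+\Big(\frac1{s-s_-}+\frac1{s-s_+}\Big)g,\qquad g=\frac{\partial_\lambda D}{\rho\dot U_{n-1}}=sf-q .\tag{9}$$
By (4), $g$ is finite and positive on $[s_-,s_+]$. So the only poles of (9) in that interval are $s_\pm$. They are simple with positive residues, also when $s_-=s_+$.

Every other finite pole is a pole $s_k\notin[s_-,s_+]$ of $f$. It is simple, with residue
$$r_ks_k\Big(\frac1{s_k-s_-}+\frac1{s_k-s_+}\Big)>0,$$
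where the sign follows from $s_-\le0\le s_+$. At infinity, (9) equals
$$2\theta^2s-2(\beta_1+\theta^2)s+O(1)=-2\beta_1s+O(1).$$
Thus $-p'/w$ is nonconstant and of the form (6). It is a Pick function, and so is its negative reciprocal $w/p'$.

*Step 4: conclusion.* Step 3 shows that $p$ is nonconstant. By (3) and (4), $p\ge1$ on $[s_-,s_+]$ and $\lambda$ divides $p-1$. Hence $p'$ vanishes in this interval, either by Rolle's theorem or because $\lambda$ has a double zero. Since $p'/p=\sum_k1/(s-z_k)$, where the $z_k$ are the real zeros of $p$, there must be zeros on both sides of the interval. So $p$ is admissible, with its peak in $[s_-,s_+]$.

The function $\log p_\xi(s)=\log p_\xi(0)+\int_0^sp_\xi'/p_\xi$ is smooth in $(\xi,s)\in[-1,1]\times\mathbb H$, with nonzero derivative in $s$. By the implicit function theorem and the uniqueness in Proposition 1, $s_\xi(x)$ is differentiable in $\xi$. From (3) we have $\partial_\xi p_\xi=2a\theta sw$. Differentiating $p_\xi(s_\xi(x))=e^x$ therefore yields
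$$\frac{\partial}{\partial\xi}\arg s_\xi(x)=-2a\theta\,\operatorname{Im}\frac{w}{p'}\big(s_\xi(x)\big)<0.\qquad\blacksquare$$

## 5. Ordering of the two tails

We can now answer the question of Section 1.

**Theorem 1.** *Let $a_0>0$, $\rho>0$ and $N\ge3$. Then, for all $\varepsilon\ge0$,*
$$\mathbb P(\hat a_N-a_0>\varepsilon)<\mathbb P(\hat a_N-a_0<-\varepsilon).\tag{10}$$
*More generally, let $0<\theta\le1$, and let $(M_\theta^{(k)},V^{(k)})$, $k=1,\dots,m$, be independent copies of $(M_\theta,V)$. Then $\Delta=\sum_kM_\theta^{(k)}/\sum_kV^{(k)}$ satisfies $\mathbb P(\Delta>\varepsilon)<\mathbb P(\Delta<-\varepsilon)$.*

*Proof.* Use Proposition 2 with $a=a_0$, $s_-=0$ and $s_+=2\varepsilon$. The two events are $\{Q_+>0\}$ and $\{Q_->0\}$, where
$$Q_\pm=\sum_{k=1}^m\big(\pm M_\theta^{(k)}-\varepsilon V^{(k)}\big).$$
By (5), $\mathbb E[e^{sQ_\pm}]=p_{\pm1}(s)^{-m/2}$ near zero. The peaks lie in $[0,2\varepsilon]$, so (7) applies.

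For $s\in[0,2\varepsilon]$, both $q(s)$ and $\lambda(s)$ are nonnegative, and $q(s)$ is nondecreasing in $\xi$. Hence $p_\xi(s)$, and with it $x_*(\xi)$, is nondecreasing in $\xi$. Proposition 2 now gives $\arg s_1(x)<\arg s_{-1}(x)$ for every $x>x_*(1)$. Therefore
$$\begin{aligned}\mathbb P(Q_+>0)&=\frac m{2\pi}\int_{x_*(1)}^\infty\arg s_1(x)\,e^{-mx/2}\,\mathrm dx\\&<\frac m{2\pi}\int_{x_*(-1)}^\infty\arg s_{-1}(x)\,e^{-mx/2}\,\mathrm dx=\mathbb P(Q_->0).\qquad\blacksquare\end{aligned}$$

Since the error has no atoms, (10) says that $\hat a_N-a_0$ is strictly stochastically smaller than $a_0-\hat a_N$. Consequently:

- The median of $\hat a_N$ lies strictly below $a_0$. So does the midpoint of its $\alpha$- and $(1-\alpha)$-quantiles, for every $\alpha\in(0,1)$.
- For every odd nondecreasing function $\psi\not\equiv0$, we have $\mathbb E[\psi(\hat a_N-a_0)]<0$ whenever the expectation exists. The sign of the mean bias is the case $\psi(x)=x$.
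- The two-sided deviation probability lies strictly between twice the upper tail and twice the lower tail.

## 6. The square root in the decoupling bound

The deviation bounds in [1] are obtained by evaluating or estimating
$$B=\sqrt{\mathbb E\big[e^{-\varepsilon^2V/2}\big]}=D(a_0^2,\varepsilon^2)^{-1/4},$$
which bounds each tail. Its authors identify the square root as one source of conservatism. Whether it can be removed depends on the tail.

**Theorem 2.** *(i) For all $a_0\ge0$, $\rho>0$, $N\ge3$ and $\varepsilon>0$,*
$$\mathbb P(\hat a_N-a_0>\varepsilon)<\frac12\inf_{s>0}\mathbb E\big[e^{s(M-\varepsilon V)}\big]\le\frac12B^2.\tag{11}$$

*(ii) For every $\alpha>1$ there are $\varepsilon,\delta>0$ such that, for all $a_0\in(1-\delta,1+\delta)$ and $\rho>0$,*
$$B^{-\alpha}\,\mathbb P(\hat a_N-a_0<-\varepsilon)\to\infty\qquad\text{as }N\to\infty .$$

*Proof.* (i) Use Proposition 2 with $a=a_0+\varepsilon$, $\theta=1$ and $s_\pm=\pm\varepsilon$. The polynomial $p_0$ is even and real-rooted. Hence $\log p_0(iu)$ is real and increases from $x_*(0)$ to infinity for $u\ge0$, so $\arg s_0(x)=\pi/2$.

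For $|s|\le\varepsilon$ we have $q(s)\le(a+|s|)^2$, and thus $p_\xi(s)\le p_1(|s|)$. It follows that $x_*(\xi)\le x_*(1)$ for all $\xi$. Proposition 2 then gives $\arg s_1(x)<\pi/2$ for all $x>x_*(1)$.

By (5), $\mathbb E[e^{s(M-\varepsilon V)}]=p_1(s-\varepsilon)^{-1/2}$ near zero. The shifted polynomial is admissible, with a nonnegative peak, height $x_*(1)$, and path $\varepsilon+s_1(x)$. This path also has argument below $\pi/2$, so (7) yields
$$\mathbb P(\hat a_N-a_0>\varepsilon)<\tfrac12e^{-x_*(1)/2}.$$
The number $e^{-x_*(1)/2}$ is the minimum of the moment generating function, which proves the first inequality. For the second, take $s=\varepsilon$ and use $D((a_0+\varepsilon)^2,\varepsilon^2)\ge D(a_0^2,\varepsilon^2)$.

(ii) We use a standard change of measure. Suppose $|a_0-\varepsilon|<1$, and take $-1<c<a_0-\varepsilon$. Under $\mathbb P_c$, we have $V/N\to1/(1-c^2)$ and $M/N\to0$ in probability. Thus $\hat a_N\to c$ and, by (1),
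$$\frac1N\log\frac{\mathrm d\mathbb P_{a_0}}{\mathrm d\mathbb P_c}\to-\frac{(a_0-c)^2}{2(1-c^2)}$$
in probability. Integrating the likelihood ratio over $\{\hat a_N<a_0-\varepsilon\}$ and then letting $c\uparrow a_0-\varepsilon$ gives
$$\liminf_{N\to\infty}\frac1N\log\mathbb P(\hat a_N-a_0<-\varepsilon)\ge-\frac{\varepsilon^2}{2\big(1-(a_0-\varepsilon)^2\big)}.\tag{12}$$

Let $0<\lambda_1<1<\lambda_2$ be the roots of $z^2-(1+a_0^2+\varepsilon^2)z+a_0^2$. By (2), $D(a_0^2,\varepsilon^2)$ is a fixed linear combination of $\lambda_1^n$ and $\lambda_2^n$. Since $D\ge1$, the coefficient of $\lambda_2^n$ is positive, and
$$\frac1N\log B\to-\frac14\log\lambda_2.\tag{13}$$

At $a_0=1$, the right sides of (12) and (13) both equal $-\varepsilon/4+O(\varepsilon^2)$. For small $\varepsilon$, the former therefore exceeds $\alpha$ times the latter. By continuity, this remains true for $a_0$ near $1$. $\blacksquare$

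For $\rho=1$, the infimum in (11) is the upper-tail bound of [5, Theorem 1], which (11) halves. The constant $1/2$ is best possible, as $a_0=0$ and $\varepsilon\downarrow0$ show. The analogous bound for the lower tail is false, because by Theorem 1 that tail exceeds $1/2$ for $a_0>0$ and small $\varepsilon$. Part (ii) covers both stationary and unstable processes near the stability limit.

## 7. Less stable systems are easier to distinguish

The asymmetry is also present in the model itself. Fix $\varepsilon>0$, and let
$$\mathcal E(b)=\inf_A\big\{\mathbb P_{b-\varepsilon}(A)+\mathbb P_{b+\varepsilon}(A^c)\big\}$$
be the smallest total error of a test between the coefficients $b\pm\varepsilon$, based on $y_1,\dots,y_N$. Equivalently, $1-\mathcal E(b)$ is the total variation distance between the two laws.

**Theorem 3.** *Let $\rho=1$, $N\ge3$ and $\varepsilon>0$. Then $\mathcal E(b)$ is a strictly decreasing function of $|b|$.*

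*Proof.* The function $\mathcal E$ is even and continuous. It therefore suffices to show that $\mathcal E'(b)<0$ for all but finitely many $b>0$.

Since $\mathcal E(b)$ is the integral of the smaller of the two densities, (1) gives $\mathcal E(b)=\mathbb E_b[e^{-\varepsilon|M|-\varepsilon^2V/2}]$. We insert
$$e^{-\varepsilon|M|}=\frac\varepsilon\pi\int_{\mathbb R}\frac{e^{iuM}}{\varepsilon^2+u^2}\,\mathrm du$$
and continue (5) analytically to $s=iu$. This yields
$$\mathcal E(b)=\frac\varepsilon\pi\int_{\mathbb R}\frac{D(c^2,\varepsilon^2+u^2)^{-1/2}}{\varepsilon^2+u^2}\,\mathrm du,\qquad c=b+iu .$$

Here $D$ is a polynomial in $(b,u)$, and $|D|\ge1$ because $D^{-1/2}=\mathbb E_b[e^{iuM-\varepsilon^2V/2}]$. For all but finitely many $b$, its degree in $u$ is maximal. Near such a $b$, the ratio $\partial_bD/D$ is bounded uniformly in $u$, so we may differentiate under the integral. By (3),
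$$\mathcal E'(b)=-\frac\varepsilon\pi\int_{\mathbb R}c\,\Psi(c)\,\mathrm du,\qquad \Psi=\dot U_{n-1}D^{-3/2},\tag{14}$$
and $c\Psi(c)=O(u^{-2})$. In (14), $q=c^2$ and $d=1+\varepsilon^2-b^2+2bc$.

Fact 2 in Section 10 shows that $\Psi(c)=\int e^{cz}G(z)\,\mathrm dz$, where $G$ decreases on $[0,1]$ at a rate of at least $C>0$. By Fourier inversion, $G$ agrees almost everywhere with the continuously differentiable function
$$\tilde G(z)=\frac1{2\pi}\int_{\mathbb R}e^{-cz}\Psi(c)\,\mathrm du .$$
Hence $\tilde G'(0)\le-C$, and (14) gives $\mathcal E'(b)=2\varepsilon\tilde G'(0)<0$. $\blacksquare$

In particular, a coefficient $a_0>0$ is always strictly easier to distinguish from $a_0+2\varepsilon$ than from $a_0-2\varepsilon$.

## 8. Examples

We give two exact computations with $N=3$ and $y_1=e_1$.

*Gaussian noise.* For $\varepsilon=0$ and $\theta=1$, the polynomials in the proof of Theorem 1 are
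$$p_\xi(s)=1-(2+a_0^2)s^2-2a_0\xi s^3,\qquad w(s)=-s^2 .$$
Then $p_\xi'/w=6a_0\xi+2(2+a_0^2)/s$, in agreement with Step 3. For $a_0=1$, the event $M>0$ is $(e_1+e_2+e_3)^2>e_1^2+e_2^2+e_3^2$. A coordinate of a uniform point on the unit sphere of $\mathbb R^3$ is uniform on $[-1,1]$. Thus $\mathbb P(\hat a_3>1)=1-1/\sqrt3\approx0.42$, while $\mathbb P(\hat a_3<1)\approx0.58$.

*Binary noise.* Let $e_1,e_2,e_3$ be independent symmetric signs, and let $a_0=3$. The error takes the values $5/17$, $1/5$, $-3/17$ and $-3/5$ with equal probability. At $\varepsilon=0.19$ the upper tail is $1/2$ and the lower tail is $1/4$. Theorem 1 therefore does not extend to all symmetric sub-Gaussian noise.

## 9. Conclusions

For a Gaussian AR(1) process with a nonzero coefficient and at least three samples, the two tails of the least squares error are strictly ordered at every threshold. The square root introduced by decoupling is unnecessary for the lighter tail and optimal for the heavier one. For a process started at rest, the exact testing error also decreases strictly as the midpoint of the two coefficients moves away from zero.

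Our proofs do not cover a fixed nonzero initial state, a fitted intercept, or autoregressions of higher order. Each of these would need a substitute for the identity $\partial_qD=\rho\lambda\dot U_{n-1}$.

## References

[1] R. A. González and C. R. Rojas, "Finite sample deviation and variance bounds for first order autoregressive processes," arXiv:1910.08390, 2019.

[2] L. Hurwicz, "Least-squares bias in time series," in *Statistical Inference in Dynamic Economic Models*, Wiley, 1950.

[3] V. H. de la Peña, "A general class of exponential inequalities for martingales and ratios," *Ann. Probab.*, vol. 27, 1999.

[4] B. Bercu and A. Touati, "Exponential inequalities for self-normalized martingales with applications," *Ann. Appl. Probab.*, vol. 18, 2008.

[5] P. Tian and V. Kostina, "Nonstationary Gauss-Markov processes: parameter estimation and dispersion," *IEEE Trans. Inf. Theory*, vol. 67, 2021. arXiv:1907.00304.

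[6] B. Bercu, F. Gamboa and A. Rouault, "Large deviations for quadratic forms of stationary Gaussian processes," *Stochastic Process. Appl.*, vol. 71, 1997.

[7] B. Bercu, "On large deviations in the Gaussian autoregressive process: stable, unstable and explosive cases," *Bernoulli*, vol. 7, 2001.

[8] J. S. White, "The limiting distribution of the serial correlation coefficient in the explosive case," *Ann. Math. Statist.*, vol. 29, 1958.

[9] A. Le Breton and D. T. Pham, "On the bias of the least squares estimator for the first order autoregressive process," *Ann. Inst. Statist. Math.*, vol. 41, 1989.

[10] P. C. B. Phillips, "Approximations to some finite sample distributions associated with a first-order stochastic difference equation," *Econometrica*, vol. 45, 1977.

[11] D. W. K. Andrews, "Exactly median-unbiased estimation of first order autoregressive/unit root models," *Econometrica*, vol. 61, 1993.

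[12] R. F. Stambaugh, "Predictive regressions," *J. Financial Econ.*, vol. 54, 1999.

[13] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan and B. Recht, "Learning without mixing: towards a sharp analysis of linear system identification," *Proc. COLT*, 2018.

[14] H. E. Daniels, "Saddlepoint approximations in statistics," *Ann. Math. Statist.*, vol. 25, 1954.

[15] A. Eremenko and P. Yuditskii, "Comb functions," *Contemp. Math.*, vol. 578, 2012.

[16] W. F. Donoghue, *Monotone Matrix Functions and Analytic Continuation*, Springer, 1974.

## 10. Supplementary material

Here we prove the two facts used above, followed by Proposition 1.

**Fact 1.** *Let $\mathbf R$ be the covariance matrix of $(y_1,\dots,y_n)$ under $\mathbb P_c$. Then $D(c^2,\lambda)=\det(\mathbf I+\lambda\mathbf R)$, so $\mathbb E_c[e^{-\lambda V/2}]=D(c^2,\lambda)^{-1/2}$ whenever $\mathbf I+\lambda\mathbf R\succ0$. Moreover, (3) and (4) hold.*

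*Proof.* The quadratic form of $\mathbf R^{-1}$ is $y_1^2/\rho+\sum_{t=2}^n(y_t-cy_{t-1})^2$, and $\det\mathbf R=\rho$. With $q=c^2$, the matrix $\mathbf R^{-1}+\lambda\mathbf I$ is tridiagonal, with diagonal $(d-\eta,d,\dots,d,d-q)$ and off-diagonal entries $-c$. Its determinant is $U_n-qU_{n-1}$. This proves the first claim, as well as $D(q,0)=1$ and the first two inequalities in (4).

Also $U_{n-1}=\det(\mathbf P+\lambda\mathbf I)$, where $\mathbf P\succ0$ is the leading block of $\mathbf R^{-1}$ of size $n-1$. Differentiating in $\lambda$ gives the third inequality.

The formula for $\partial_\lambda D$ is immediate. For $\partial_qD$, the recurrence (2) gives
$$\sum_{k\ge0}U_kz^k=\frac{1-\eta z}{\Pi},\qquad \Pi=1-dz+qz^2=(1-z)(1-qz)-\lambda z.\tag{15}$$
Thus $D/\rho$ is the coefficient of $z^n$ in $(1-\eta z)(1-qz)/\Pi$. At fixed $\lambda$,
$$\frac{\partial}{\partial q}\,\frac{(1-\eta z)(1-qz)}{\Pi}=\frac{\lambda z^2(1-\eta z)}{\Pi^2}=\lambda z\sum_{k\ge0}\dot U_kz^k .$$
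Comparing coefficients of $z^n$ completes the proof. $\blacksquare$

**Fact 2.** *Let $\rho=1$ and $b,\varepsilon>0$. On the line $\operatorname{Re}c=b$, the function $\Psi$ in (14) is an absolutely convergent integral $\int_{\mathbb R}e^{cz}G(z)\,\mathrm dz$, where $G\ge0$ and, for some $C>0$,*
$$G(z_1)\ge G(z_2)+C(z_2-z_1),\qquad 0\le z_1<z_2\le1 .$$

*Proof.* By (15), $\dot U_{n-1}=-\partial U_n/\partial q$ at fixed $d$. Since $\eta=0$, the polynomial $U_n$ is a tridiagonal Toeplitz determinant, equal to $\prod_{k=1}^n(d-\tau_kc)$ with $\tau_k=2\cos(k\pi/N)$. Pairing $\tau_k$ with $-\tau_k$, we obtain
$$\Psi=\sum_{k:\,\tau_k>0}\tau_k^2\,\frac{U_nD^{-3/2}}{d^2-\tau_k^2c^2}.$$
The sum is nonempty because $n\ge2$, so it suffices to treat one term, with $\tau=\tau_k$. Its two factors are Gaussian integrals:
$$U_nD^{-3/2}=(2\pi)^{-N/2}\int_{\mathbb R^N}y_N^2\exp\Big\{-\frac{y_N^2}2-\frac d2\sum_{t=1}^ny_t^2+c\sum_{t=2}^Ny_ty_{t-1}\Big\}\,\mathrm d\mathbf y,$$
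$$\frac1{d^2-\tau^2c^2}=(2\pi)^{-2}\int_{\mathbb R^2\times\mathbb R^2}\exp\Big\{-\frac d2\big(|\mathbf x_0|^2+|\mathbf v_0|^2\big)+c\tau\,\mathbf x_0^\top\mathbf v_0\Big\}\,\mathrm d\mathbf x_0\,\mathrm d\mathbf v_0 .$$
In the first, the matrix of the quadratic form has determinant $D$, and the last diagonal entry of its inverse is $U_n/D$. Both integrals converge absolutely, since $\operatorname{Re}c=b$ and $\operatorname{Re}d=1+b^2+\varepsilon^2$.

Group the variables by parity:
$$\mathbf x=(\mathbf x_0,y_n,y_{n-2},\dots),\qquad \mathbf v=(\mathbf v_0,y_{n-1},y_{n-3},\dots),\qquad S=|\mathbf x|^2+|\mathbf v|^2 .$$
Every cross term contains exactly one coordinate of $\mathbf x$. The cross terms therefore sum to $c\,\mathbf x^\top\boldsymbol\ell$, where, with $y_0=0$,
$$\boldsymbol\ell=(\tau\mathbf v_0,\ y_N+y_{n-1},\ y_{n-1}+y_{n-3},\ \dots).$$
Put $d_0=1+\varepsilon^2-b^2$, so that $d=d_0+2bc$. Up to a positive constant, the product of the two integrals is
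$$\int e^{c(\mathbf x^\top\boldsymbol\ell-bS)}\,\mathrm d\nu,\qquad \mathrm d\nu=y_N^2\,e^{-y_N^2/2-d_0S/2}\,\mathrm d\mathbf x\,\mathrm d\mathbf v\,\mathrm dy_N .$$

The measure $\nu$ is invariant under rotations of $\mathbf x$, which has at least three coordinates. In such a dimension, the first coordinate of a uniform unit vector is distributed as $\omega$ times an independent uniform variable on $[-1,1]$. Here $\omega\in(0,1]$ is the norm of the first three coordinates (Archimedes' theorem). With $h=\omega|\mathbf x||\boldsymbol\ell|$, the integral is thus $\int e^{cz}G(z)\,\mathrm dz$ for
$$G(z)=\mathbb E_\omega\int\frac{\mathbf 1\{|z+bS|<h\}}{2h}\,\mathrm d\nu .$$
Since $bS\ge0$, we have for $0\le z_1<z_2\le1$ that
$$G(z_1)=G(z_2)+\mathbb E_\omega\int\frac{\mathbf 1\{z_1<h-bS\le z_2\}}{2h}\,\mathrm d\nu .$$

Restrict the last integral to $\omega\ge1/2$, $1\le|\mathbf x|\le2$, $|\mathbf v|\le\delta$ and $\delta\le y_N\le K$. On this set, the density of $\nu$ divided by $2h$ has a positive lower bound, and $h-bS$ is $2$-Lipschitz in $y_N$. Also $y_N-|\mathbf v|\le|\boldsymbol\ell|\le y_N+2|\mathbf v|$. So, for $\delta$ small and $K$ large, $h-bS$ is negative at $y_N=\delta$ and exceeds $1$ at $y_N=K$.

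The values of $y_N$ with $z_1<h-bS\le z_2$ then have measure at least $(z_2-z_1)/2$. Integrating over the remaining variables gives the claim. $\blacksquare$

### 10.1. Proof of Proposition 1

Let $\phi=\log p$. Since the zeros $z_k$ of $p$ are real, $\phi'(s)=\sum_k1/(s-z_k)$ has negative imaginary part in $\mathbb H$. Each difference quotient of $\phi$ in $\mathbb H$ is an average of $\phi'$ along a segment, and so is nonzero. Thus $\phi$ is injective on $\mathbb H$, which proves uniqueness.

We have $\phi'(s_*)=0$ and $\phi''(s_*)<0$. Hence a path $s(x)\in\mathbb H$ with $\phi(s(x))=x$ leaves $s_*$ vertically as $x$ increases from $x_*$. Let $(x_*,X)$ be its maximal interval of existence, and suppose $X<\infty$. Since $|p(s(x))|=e^x$, the path is bounded, and it has a limit point as $x\uparrow X$ that is not a zero of $p$.

This point is not in $I$, where $\phi\le x_*$. It is not elsewhere on $\mathbb R$, where the boundary values of $\operatorname{Im}\phi$ are nonzero multiples of $\pi$. So it lies in $\mathbb H$, and the inverse function theorem extends the path beyond $X$, a contradiction. Therefore $X=\infty$, and $|s(x)|\to\infty$ as $x\to\infty$.

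By its moment generating function, $Q$ is distributed as a nontrivial linear combination of independent gamma variables. It has no atoms, and $\mathbb E[e^{sQ}]=p(s)^{-\kappa}$ whenever $\operatorname{Re}s\in I$. For a positive $\gamma\in I$, Laplace inversion and conjugate symmetry give
$$\mathbb P(Q>0)=\frac1\pi\operatorname{Im}\int_\gamma^{\gamma+i\infty}e^{-\kappa\phi(s)}\frac{\mathrm ds}s=\frac\kappa\pi\operatorname{Im}\int_\gamma^{\gamma+i\infty}\log s\;\phi'(s)\,e^{-\kappa\phi(s)}\,\mathrm ds .$$
The second equality is an integration by parts, whose boundary term is real.

The last integrand is $O(|s|^{-1-2\kappa}\log|s|)$ at infinity, because $\deg p\ge2$. By Cauchy's theorem we may replace the vertical ray by the real segment from $\gamma$ to $s_*$, followed by the path $s(x)$. This is valid also when $s_*=0$, since then $\phi'(s)\log s\to0$ at the origin.

As $s_*\ge0$, the integrand is real on the segment, which therefore contributes nothing. On the path, $\phi=x$ and $\phi'\,\mathrm ds=\mathrm dx$. Taking the imaginary part gives (7). $\blacksquare$
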